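# A SHORT PROOF OF SIMONS' THEOREM ON REGULARISATIONS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $f$ be a proper convex lower semicontinuous function on a real Banach space, and let $U$ be the support function of a weak\*-compact convex set whose norm interior meets the domain of $f^*$. Simons proved that the episum of $f$ and $U$ is the graphwise and slicewise supremum of the subtangents to $f$ whose slopes lie in that interior. We give a short proof of this theorem, based on the following observation: if a continuous concave function $c$ lies below $f$ then, for each $\varepsilon>0$, some subtangent to $f$ lies above $c-\varepsilon\|\cdot\|$. The observation follows from one application each of the weak form of Ekeland's principle, the sandwich theorem and the triangle inequality. We also deduce the episum and separation forms of the two theorems from which Simons obtained his result.

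## 1. INTRODUCTION

Throughout, $E$ is a real Banach space with dual $E^*$, and $f:E\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. The *domain* of a function is the set on which it is finite. If $U:E\to\mathbb R$ is continuous and sublinear, the *regularisation* of $f$ by $U$ is the episum

$$\big(f\underset{e}{+}U\big)(x):=\inf_{y\in E}\big[f(y)+U(x-y)\big].$$

The case $U=n\|\cdot\|$ was studied by Hiriart-Urruty in [6]. For its history and its connection with monotone operators, see Fitzpatrick and Phelps [5].

The *slope* of a continuous affine function $a$ on $E$ is $a':=a-a(0)\in E^*$. We call $a$ a *subtangent* to $f$ if $a\leqslant f$ on $E$ and $a(z)=f(z)$ for some $z\in E$, and we write $\mathcal S(f)$ for the set of subtangents. These are exactly the functions $y\mapsto f(z)+\langle y-z,z^*\rangle$ with $z^*\in\partial f(z)$, denoted by $\sigma f(z,z^*)$ in [11]. The domain of the conjugate $f^*$ consists of the slopes of all continuous affine minorants of $f$.

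Let $C^*\subset E^*$ be nonempty, convex and weak\*-compact, with norm interior $\operatorname{int}(C^*)$, and let $U(x):=\max\langle x,C^*\rangle$. Simons proved in [11, Theorem 12(c)] that if $\operatorname{dom}(f^*)\cap\operatorname{int}(C^*)\ne\emptyset$ then

$$f\underset{e}{+}U=\sup\big\{a:\ a\in\mathcal S(f),\ a'\in\operatorname{int}(C^*)\big\}\quad\text{graphwise and slicewise.}\tag{0.1}$$

Our purpose is to give a simpler proof of (0.1) under the same hypotheses. We first recall the two senses in which the supremum is taken.

## 2. GRAPHWISE AND SLICEWISE SUPREMA

The definitions in this section come from [11]. A function $b:E\to\mathbb R\cup\{-\infty\}$ is *boxed above* if $\operatorname{dom}(b)$ is bounded and $\sup_E b<\infty$. An expression $\inf[g-b]$ always means the infimum over $\operatorname{dom}(b)$. Two subsets of $E\times\mathbb R$ are *separated* if they are a positive distance apart.

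Let $\mathcal A$ be a family of minorants of $g:E\to\mathbb R$. Then $g=\sup\mathcal A$ *graphwise* if, for every proper concave $b$ that is boxed above,

$$\inf[g-b]>0\quad\Longrightarrow\quad\inf[a-b]>0\ \text{ for some }a\in\mathcal A.$$

Similarly, $g=\sup\mathcal A$ *slicewise* if, whenever the hypograph of such a function $b$ is separated from the epigraph of $g$, it is separated from the epigraph of some $a\in\mathcal A$.

The next lemma, essentially one half of [11, Lemma 3], allows us to work with the first definition only.

**Lemma 1.** *Let $g:E\to\mathbb R$ be the graphwise supremum of a family $\mathcal A$ of continuous affine functions. Then $g=\sup\mathcal A$ slicewise and pointwise.*

PROOF: Let $b$ be proper, concave and boxed above, with $\operatorname{hypo}(b)$ separated from $\operatorname{epi}(g)$. Comparing $(x,b(x))$ with $(x,g(x))$ shows that $\inf[g-b]>0$, so $\delta:=\inf[a-b]>0$ for some $a\in\mathcal A$. The Lipschitz function $(x,\lambda)\mapsto a(x)-\lambda$ is at least $\delta$ on $\operatorname{hypo}(b)$ and at most $0$ on $\operatorname{epi}(a)$, so these sets are separated. For the pointwise assertion, use functions $b$ whose domain is a single point. ∎

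## 3. REGULARISATIONS AND SUBTANGENTS

The motivation in [11] for slicewise suprema was a result of Beer [1, Lemma 4.10], which implies that $f$ itself is the slicewise supremum of $\mathcal S(f)$. The proof of (0.1) in [11] has three stages. Theorem 7 there applies Ekeland's principle, estimates directional derivatives and episums in terms of distances to a bounded set, and then applies the sandwich theorem to an auxiliary sublinear functional. Theorem 8 improves the bound on the slope by means of a continuity lemma for episums. Theorem 12 removes the normalisations on the two functions. Simons also reports, without reproducing it, a different proof by Hiriart-Urruty of the pointwise formula for $U=n\|\cdot\|$.

Another route is available from standard convex analysis. One can first use a separation theorem to find a suitable affine minorant of $f$, and then invoke the fact that each $x^*\in\operatorname{dom}(f^*)$ is a norm limit of subgradients $z_n^*$ with $f^*(z_n^*)\to f^*(x^*)$. Density results of this kind go back to Brøndsted and Rockafellar [3]; see also Borwein [2] and Zălinescu [12, Section 3.1]. The difficulty then lies in the density result. Its usual proof needs a variational principle that locates the point of tangency, a second separation, and an estimate of the pairing of that point with the change in slope.

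Our proof uses one separation to construct the subtangent, and needs neither directional derivatives nor information about the point of tangency. In Lemma 2 we read Ekeland's inequality as saying that an explicit concave function touches $f$ from below. Any affine function between the two is a subtangent, and it inherits a global lower bound in which the point of tangency does not appear. In Theorem 3, that single bound controls both the height and the slope of the subtangent. In Theorem 4, a convex combination gives (0.1).

Several ingredients are borrowed. Ekeland's principle followed by separation is the usual proof of the Brøndsted–Rockafellar theorem (see [8]), and the affine case of Lemma 2 is a variant of the density result above. The function $c$ in Theorem 3 corresponds to $-W$ in the proof of [11, Theorem 7]. That proof, which builds on [10], also uses a term of linear growth to absorb the error in Ekeland's inequality. Here we take that term to be a small multiple of the norm, independent of $b$ and $U$, which reduces the estimates to the triangle inequality. Ivanov and Zlateva [7] and Răşcanu [9] similarly add a multiple of the squared norm in their proofs that $\partial f$ is maximal monotone. The convex combination in Theorem 4 is a standard device, a form of which appears in [11, Lemma 5].

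## 4. RESULTS

We use two classical facts, versions of which are also used in [11].

*Ekeland's principle, weak form* (see [4, Theorem 1]). If $g:E\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and bounded below, and $\beta>0$, then there exists $z\in\operatorname{dom}(g)$ such that $g(y)\geqslant g(z)-\beta\|y-z\|$ for all $y\in E$.

*The sandwich theorem.* If $p:E\to\mathbb R$ is continuous and concave and $p\leqslant f$, then there is a continuous affine function $a$ such that $p\leqslant a\leqslant f$. (Separate the open convex set $\{(y,\lambda):\lambda<p(y)\}$ from $\operatorname{epi}(f)$ by a closed hyperplane. The hyperplane is not vertical, because the first set projects onto $E$.)

**Lemma 2.** *Let $c:E\to\mathbb R$ be continuous and concave, $c\leqslant f$ on $E$, and $\varepsilon>0$. Then there exists $a\in\mathcal S(f)$ such that $a\geqslant c-\varepsilon\|\cdot\|$ on $E$.*

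PROOF: Put $\beta:=\varepsilon/2$ and $g:=f-c+\beta\|\cdot\|$. Then $g$ is proper and lower semicontinuous, and $g\geqslant\beta\|\cdot\|\geqslant0$. Let $z$ be given by Ekeland's principle. Its conclusion can be written

$$f(y)\geqslant p(y):=c(y)+g(z)-\beta\|y\|-\beta\|y-z\|\qquad(y\in E),$$

and equality holds at $y=z$. Since $p$ is continuous and concave, there is a continuous affine $a$ with $p\leqslant a\leqslant f$. Then $a(z)=f(z)$, so $a\in\mathcal S(f)$. Finally, since $g(z)\geqslant\beta\|z\|$, for all $y\in E$,

$$a(y)\geqslant p(y)\geqslant c(y)+\beta\big(\|z\|-\|y\|-\|y-z\|\big)\geqslant c(y)-2\beta\|y\|.\qquad ∎$$

In the next result, $b$ need not be boxed above and $U$ need not be nonnegative.

**Theorem 3.** *Let $U:E\to\mathbb R$ be continuous and sublinear, $b:E\to\mathbb R\cup\{-\infty\}$ be proper and concave, $b\leqslant f\underset{e}{+}U$ on $E$, and $\varepsilon>0$. Then there exists $a\in\mathcal S(f)$ such that*

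$$a\geqslant b-\varepsilon\|\cdot\|\quad\text{and}\quad a'\leqslant U+\varepsilon\|\cdot\|\quad\text{on }E.\tag{3.1}$$

PROOF: Define

$$c(y):=\sup_{x\in E}\big[b(x)-U(x-y)\big]\qquad(y\in E).$$

Then $c>-\infty$ and $b\leqslant c\leqslant f$. The bracket is concave in $(x,y)$, so $c$ is concave. By the subadditivity of $U$,

$$c(w)\leqslant c(y)+U(w-y)\qquad(w,y\in E).\tag{3.2}$$

Taking $y\in\operatorname{dom}(f)$ shows that $c$ is real-valued, and then (3.2) shows that $c$ is Lipschitz. Lemma 2 gives $a\in\mathcal S(f)$ with $a\geqslant c-\varepsilon\|\cdot\|$, which implies the first inequality in (3.1). For $v\in E$ and $s>0$, using (3.2) with $w=0$,

$$a(0)-sa'(v)=a(-sv)\geqslant c(-sv)-s\varepsilon\|v\|\geqslant c(0)-sU(v)-s\varepsilon\|v\|.$$

Dividing by $s$ and letting $s\to\infty$ gives the second inequality. ∎

For $x^*\in E^*$, write $x^*\ll U$ if $x^*+r\|\cdot\|\leqslant U$ on $E$ for some $r>0$. The left side is the support function of the closed ball with centre $x^*$ and radius $r$. So, when $U$ is the support function of a weak\*-compact convex set $C^*$, the bipolar theorem shows that $x^*\ll U$ if and only if $x^*\in\operatorname{int}(C^*)$. The following theorem is therefore Simons' result (0.1).

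**Theorem 4.** *Let $U:E\to\mathbb R$ be continuous and sublinear, and suppose that $f$ has a continuous affine minorant $a_0$ with $a_0'\ll U$. Then $f\underset{e}{+}U$ is real-valued and*

$$f\underset{e}{+}U=\sup\big\{a:\ a\in\mathcal S(f),\ a'\ll U\big\}\quad\text{graphwise, slicewise and pointwise.}$$

PROOF: Every continuous affine minorant $a$ of $f$ satisfies

$$a(x)\leqslant f(y)+a'(x-y)\qquad(x,y\in E).\tag{4.1}$$

Hence $a\leqslant f\underset{e}{+}U$ whenever $a'\leqslant U$. This applies to each member of the displayed family. It also applies to $a_0$, so $f\underset{e}{+}U$ is real-valued. By Lemma 1, only the graphwise assertion remains to be proved.

Let $b$ be proper, concave and boxed above, with $\delta:=\inf\big[(f\underset{e}{+}U)-b\big]>0$. Then

$$b(x)+\delta\leqslant f(y)+U(x-y)\qquad(x,y\in E).\tag{4.2}$$

Choose $r>0$ with $a_0'+2r\|\cdot\|\leqslant U$. For $t\in(0,1)$, put

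$$b_t:=(1-t)(b+\delta)+ta_0\quad\text{and}\quad U_t:=(1-t)U+ta_0'.$$

Adding $1-t$ times (4.2) to $t$ times (4.1) for $a_0$, we obtain $b_t\leqslant f\underset{e}{+}U_t$. Theorem 3, with $\varepsilon:=tr$, gives $a\in\mathcal S(f)$ such that

$$a'\leqslant U_t+tr\|\cdot\|\leqslant U-tr\|\cdot\|\quad\text{on }E$$

and

$$a-b\geqslant(1-t)\delta+t\big(a_0-b-r\|\cdot\|\big)\quad\text{on }\operatorname{dom}(b).$$

The first inequality shows that $a'\ll U$. The function $a_0-b-r\|\cdot\|$ does not depend on $t$, and it is bounded below on $\operatorname{dom}(b)$ because $b$ is boxed above. So $\inf[a-b]>0$ if $t$ is small enough. ∎

## 5. MORE ON THE EPISUM AND SEPARATION FORMS

The proof of (0.1) is now complete. We end by deducing both forms of [11, Theorems 7 and 8]. In this section, $T:E\to\mathbb R$ is sublinear, with $m\|\cdot\|\leqslant T\leqslant M\|\cdot\|$ for some $M>m>0$, and $k:E\to\mathbb R\cup\{\infty\}$ is proper, convex and bounded below, with bounded domain.

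For $\nu\in\mathbb R$, the function $b^\nu(x):=\nu-k(-x)$ is proper, concave and boxed above. Directly from the definitions, for every continuous affine $a$,

$$\inf[a-b^\nu]=\big(a\underset{e}{+}k\big)(0)-\nu\quad\text{and}\quad\inf\big[(f\underset{e}{+}T)-b^\nu\big]=\big(f\underset{e}{+}k\underset{e}{+}T\big)(0)-\nu.\tag{4.3}$$

We write $\mathrm d^+f(z)$ for the directional derivative of $f$ at $z$.

**Corollary 5.** ([11, Theorem 7]) *Let $T$ and $k$ be as above, and $\theta>1$.*

(a) *If $b$ is proper, concave and boxed above and $\inf\big[(f\underset{e}{+}T)-b\big]>0$, then there exists $a\in\mathcal S(f)$ with $a'\leqslant\theta T$ and $\inf[a-b]>0$.*

(b) *If $\big(f\underset{e}{+}k\underset{e}{+}T\big)(0)>\nu>-\infty$, then there exists $a\in\mathcal S(f)$ with $a'\leqslant\theta T$ and $\big(a\underset{e}{+}k\big)(0)>\nu$. At any point $z$ with $a(z)=f(z)$,*

$$f(z)+\big(\mathrm d^+f(z)\underset{e}{+}k\underset{e}{+}\theta T\big)(-z)\geqslant\nu.$$

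PROOF: (a) Let $\delta$ be the given infimum. Apply Theorem 3 to $b+\delta$ and $T$, with $\varepsilon>0$ so small that $\varepsilon\leqslant(\theta-1)m$ and $\varepsilon\|\cdot\|\leqslant\delta/2$ on $\operatorname{dom}(b)$.

(b) The first assertion follows from (a) and (4.3). For the second, note that $a'\leqslant\mathrm d^+f(z)$. Thus, whenever $u+v+w=-z$,

$$f(z)+\mathrm d^+f(z)(u)+k(v)+\theta T(w)\geqslant a(z)+a'(u+w)+k(v)=a(-v)+k(v)>\nu.\qquad ∎$$

For functionals $T$ as above, our relation $x^*\ll T$ agrees with that of [11], which requires $x^*\leqslant\zeta T$ for some $\zeta\in(0,1)$. Indeed, $\zeta T\leqslant T-(1-\zeta)m\|\cdot\|$, while $T-r\|\cdot\|\leqslant(1-r/M)T$ for $0<r<M$.

**Corollary 6.** ([11, Theorem 8]) *Let $T$ and $k$ be as above, and suppose that $f$ is bounded below. Then*

$$f\underset{e}{+}T=\sup\big\{a:\ a\in\mathcal S(f),\ a'\ll T\big\}\quad\text{graphwise and slicewise,}$$

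*and*

$$\big(f\underset{e}{+}k\underset{e}{+}T\big)(0)=\sup_{a\in\mathcal S(f),\ a'\leqslant T}\big(a\underset{e}{+}k\big)(0)=\sup_{a\in\mathcal S(f),\ a'\ll T}\big(a\underset{e}{+}k\big)(0).\tag{6.1}$$

PROOF: The first assertion is Theorem 4 with $a_0$ the constant function $\inf_E f$. By (4.1), the three quantities in (6.1) are in nonincreasing order. If the real number $\nu$ is less than the first of them, then (4.3) and the graphwise assertion, applied to $b^\nu$, show that $\nu$ is less than the third. ∎

REMARK 7. One cannot take $\varepsilon=0$ in Lemma 2 or Theorem 3, as the example in [11, Remark 10] shows. Let $E:=\mathbb R$, $f(x):=e^x$ and $b=c=U=0$. Every subtangent to $f$ has nonzero slope, so none is nonnegative on $E$.
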